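\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Partially Quadratic Sum-of-Squares Lyapunov Functions in Critical Cases: A Sharp Spectral Threshold for Fixed Semidefinite Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, from the eigenvalues of the linearization, when Sum-of-Squares (SOS) programming is guaranteed to certify the local asymptotic stability of a polynomial Ordinary Differential Equation (ODE). Let $\kappa$ be the number of eigenvalues on the imaginary axis minus the dimension of their span over $\Q$. If $\kappa=1$, every locally asymptotically stable ODE has a partially quadratic Lyapunov Function (LF) with an SOS certificate on a small ball. If $\kappa=2$, this holds exactly for the ODEs that have an analytic LF. Every critical spectrum with $\kappa\ge3$ is realized by ODEs that have a global quadratic LF but no local SOS certificate of any degree. No other semidefinite relaxation fixed in advance removes this gap: any countable family of semidefinite nonnegativity tests, chosen independently of the ODE, fails on every polynomial LF of one of these ODEs. We also show that, for all $\kappa$, restricting the SOS search to partially quadratic LFs loses nothing if the degree may grow and the ball may shrink.
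\end{abstract}

\section{Introduction}
The linearization of an Ordinary Differential Equation (ODE) usually decides whether an equilibrium is stable. The exceptions are the critical cases, in which the rightmost eigenvalues lie on the imaginary axis. They occur whenever a model is on the boundary of linear stability. For polynomial ODEs the standard computational approach is then to search for a polynomial Lyapunov Function (LF) by Sum-of-Squares (SOS) programming~\cite{parrilo}, which leads to a Semidefinite Program (SDP).

We study the following question: For which eigenvalues is this search guaranteed to succeed, and how much of it has to involve the stable modes?

There are two ways for the search to fail. First, a stable polynomial ODE may have no polynomial LF, even locally. Planar examples are given in~\cite{bacciotti,ahmadi2018,liu}, and~\cite{gasanov} studies obstructions for wider classes of LFs, also for systems with two oscillatory modes. Second, polynomial LFs may exist while none of them has an SOS certificate. Ahmadi and Parrilo asked whether this can happen for global stability~\cite[Problem~1]{ahmadiparrilo}. They excluded it for homogeneous systems with a homogeneous LF and, under a condition at infinity, for planar systems. Those results concern the whole state space. They do not apply to a large inhomogeneous system with a few critical modes.

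For such systems Jones and Peet~\cite{jones} proposed partially quadratic LFs,
\begin{equation}\label{eq:pq}
V(y,z)=J(y)+z^\top H(y)+z^\top Pz,
\end{equation}
where $y\in\R^k$ collects the critical modes and $z\in\R^{n-k}$ the stable ones. They proved that $C^1$ LFs of this form exist under a condition on the center manifold dynamics, and asked when an SOS one exists.

Our main contribution is a classification of critical spectra by one integer $\kappa$, the number of critical eigenvalues minus the dimension of their rational span. For polynomial ODEs of any state dimension the following holds.
\begin{itemize}
\item If $\kappa=1$ (simple zero or Hopf), local asymptotic stability implies that a partially quadratic SOS certificate exists on a small ball.
\item If $\kappa=2$ (double zero, zero-Hopf or nonresonant double Hopf), such a certificate exists if and only if an analytic LF exists. Stability alone is not enough.
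\item If $\kappa\ge3$, even a global quadratic LF is not enough. The same is true of every hierarchy of SDPs that tests the derivative of a polynomial LF by nonnegativity tests fixed independently of the ODE (Def.~\ref{def:test}).
\end{itemize}
Thus, for each critical spectrum, either the partially quadratic SOS hierarchy finds a polynomial LF whenever one exists, or no fixed semidefinite hierarchy does. The examples for $\kappa\ge3$ also give a negative answer to~\cite[Problem~1]{ahmadiparrilo}. The positive results rest on a reduction, valid for all $\kappa$, of the standard SOS problem to SDPs in the $k$ critical variables alone.

Several ingredients come from earlier work. The stability theory of the two cases with $\kappa=1$ is Lyapunov's~\cite{lyapunov}; see~\cite{fu} for explicit LFs. Our partially quadratic LF combines the one in~\cite{jones} with the device of raising a LF to a power, used in~\cite{ahmadiparrilo}. Obstructing all semidefinite representations by placing a non-SOS polynomial at a generic point is Scheiderer's idea~\cite{scheiderer}; see also~\cite{fawzi}. The difficulty in using it here is that the tested polynomial depends on an unknown LF of unbounded degree. Lem.~\ref{lem:rigid} overcomes this with dynamics that force one prescribed polynomial to appear in the derivative of every LF.

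\section{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B_R(0)$ for the open ball of radius $R$, and $\Sph$ for the unit sphere of $\R^k$. Polynomials and formal power series are denoted by $\R[x]$ and $\R[[y]]$. The ideal $\m^j\subset\R[[y]]$ consists of the series with no terms of degree less than $j$, and $[p]_j$ is the Taylor polynomial of $p$ of degree $j$. Both notations apply to vectors entrywise. The degree in the variables $z$ is $\deg_z$. The SOS polynomials are denoted by $\Sigma[x]$. Those of degree at most $d$ form a closed convex cone $\Sigma_d[x]$. The vector $\zeta_j(y)$ lists the monomials of degree exactly $j$, scaled so that $\|\zeta_j(y)\|^2=\|y\|^{2j}$. Finally, $L_fV:=\nabla V^\top f$.

\section{ODEs, Center Manifolds and SOS Certificates}
Let $f:\R^n\to\R^n$ be polynomial of degree at most $\delta$, where $\delta\ge2$, with $f(0)=0$. We study the ODE $\dot x=f(x)$. A function $V$ is \emph{positive definite} if $V(0)=0$ and $V>0$ on a punctured neighborhood of $0$. It is a \emph{LF} if also $L_fV<0$ on such a neighborhood.

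\paragraph{Critical Spectra}
We assume that $Df(0)$ has $k\ge1$ eigenvalues on the imaginary axis, counted with multiplicity, and that the others have negative real part. These $k$ eigenvalues form the \emph{critical spectrum} $\Lambda$. In suitable linear coordinates $x=(y,z)$ the ODE reads
\begin{equation}\label{ode}
\dot y=A_1y+g_1(y,z),\qquad \dot z=A_2z+g_2(y,z),
\end{equation}
where $A_1$ has spectrum $\Lambda$, $A_2$ is Hurwitz, and $g_1,g_2$ have no constant or linear terms. We allow $n=k$. Throughout, $P\succ0$ is the solution of $PA_2+A_2^\top P=-I$.

\begin{defn}
The \emph{index} of $\Lambda$ is $\kappa:=k-\dim_\Q\operatorname{span}_\Q\Lambda$.
\end{defn}

If $\Lambda$ consists of $k_0$ zeros and $k_1$ pairs $\pm i\omega_j$ with $\omega_j>0$, then $\kappa\ge k_0+k_1$. Checking the cases $k_0+k_1\le2$ shows that
\begin{itemize}
\item $\kappa=1$ exactly for $\{0\}$ and $\{\pm i\omega\}$;
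\item $\kappa=2$ exactly for $\{0,0\}$, $\{0,\pm i\omega\}$, and $\{\pm i\omega_1,\pm i\omega_2\}$ with $\omega_1/\omega_2\notin\Q$.
\end{itemize}

\paragraph{The Reduced Vector Field}
There is a unique formal series $\eta\in\m^2$ such that
\begin{equation}\label{eq:cm}
A_2\eta+g_2(y,\eta)=D\eta\,F,\quad F:=A_1y+g_1(y,\eta).
\end{equation}
Indeed, its homogeneous parts $\eta_j$ are found in turn by inverting the maps $\eta_j\mapsto A_2\eta_j-D\eta_jA_1y$, whose eigenvalues have negative real part. We call $F$ the \emph{reduced vector field}. The series may diverge, but for each $j$ there is a locally invariant $C^j$ center manifold whose Taylor polynomial is $[\eta]_j$~\cite{carr}.

\paragraph{Three SOS Problems}
Given $R,\eps>0$, the \emph{standard problem} of order $N\ge1$ is
\begin{align}
&\text{Find: }V\in\R[x],\ s_1,s_2,s_3\in\Sigma[x]\text{ such that}\nonumber\\
&V(0)=0,\qquad V=s_1+\eps\|x\|^{2N},\label{opt:full}\\
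&-L_fV=s_2(R^2-\|x\|^2)+s_3+\eps\|x\|^{2N}.\nonumber
\end{align}
The problem in~\cite{jones} has a quadratic margin on $V$ and none on $L_fV$. We include the second margin so that a solution proves asymptotic stability. We allow $N>1$ because a quadratic margin on $L_fV$ is impossible in a critical case.

The \emph{partially quadratic problem} of order $N$ is
\begin{align}
&\text{Find: }V\in\R[x]\text{ of the form \eqref{eq:pq}},\ s_i\in\Sigma[x]\text{ such that}\nonumber\\
&V(0)=0,\quad V=s_1+\eps\|y\|^{2N},\quad\deg_zs_i\le\delta+2,\label{opt:pq}\\
&-L_fV=s_2(R^2-\|x\|^2)+s_3+\eps\|y\|^{2N}.\nonumber
\end{align}
Any solution is a LF. The margins cover $y\neq0$. On $y=0$, the fact that $\nabla V(0)=0$ gives $V=z^\top Pz$ and $-L_fV=\|z\|^2+O(\|z\|^3)$.

Bounding all degrees by $2d$ turns both problems into SDPs. The Gram matrices have size $\binom{n+d}{d}$ in Opt.~\eqref{opt:full}, and at most $(d+1)^kn^{\delta/2+1}$ in Opt.~\eqref{opt:pq}. In the latter the exponent of $n$ does not grow with $d$.

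The \emph{reduced problem} of order $N$ is
\begin{align}
&\text{Find: }\sigma_1,\sigma_2\in\Sigma_{4N}[y]\text{ such that}\nonumber\\
&W:=\sigma_1+\|y\|^{2N}\text{ vanishes at }0,\label{opt:red}\\
&-L_FW\equiv\sigma_2+\|y\|^{2N}\pmod{\m^{2N+1}}.\nonumber
\end{align}
This SDP involves only $[F]_{2N}$, and its size depends only on $k$ and $N$.

We call a problem \emph{feasible} if it has a solution for some values of its parameters. If $T$ is invertible then $\|Tx\|^2-c\|x\|^2$ and $c^{-1}\|x\|^2-\|Tx\|^2$ are SOS for small $c>0$. Hence feasibility of Opt.~\eqref{opt:full} does not depend on the choice of linear coordinates.

\section{Converse Partially Quadratic SOS LFs}
We first show that the three problems are equivalent, whatever the critical spectrum.

\begin{thm}[Lossless reduction]\label{thm:red}
Consider ODE~\eqref{ode}.
\begin{enumerate}
\item If Opt.~\eqref{opt:full} or Opt.~\eqref{opt:pq} is feasible at order $N$, then so is Opt.~\eqref{opt:red}.
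\item Suppose Opt.~\eqref{opt:red} is feasible at order $N$, and let $K:=N(2N+1)$. Then, for $\eps=1/2$ and all small $R>0$, Opt.~\eqref{opt:pq} has a solution of order $K$ and degree at most $(\delta+7)K$, and Opt.~\eqref{opt:full} has a solution of order $K+1$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first statement set $W_0(y):=V(y,\eta(y))/\eps$. By Eq.~\eqref{eq:cm}, $L_FW_0=(L_fV)(y,\eta)/\eps$. After the substitution $z=\eta(y)$, the factor $R^2-\|x\|^2$ is a square in $\R[[y]]$ and $\|x\|^{2N}-\|y\|^{2N}$ is a sum of squares. Hence $W_0-\|y\|^{2N}$ and $-L_FW_0-\|y\|^{2N}$ are sums of squares of series. Truncating these series at degree $2N$ gives $\sigma_1,\sigma_2\in\Sigma_{4N}[y]$. They solve Opt.~\eqref{opt:red} because $L_F$ maps $\m^{2N+1}$ into itself.

For the second statement let $W,\sigma_2$ come from Opt.~\eqref{opt:red}. Put $\hat\eta:=[\eta]_K$ and $w:=z-\hat\eta(y)$, and define
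\begin{equation}\label{eq:V}
V:=W^{2N+1}+w^\top Pw.
\end{equation}
This polynomial has the form~\eqref{eq:pq}, and $V-\|y\|^{2K}$ is SOS. With $\hat F:=A_1y+g_1(y,\hat\eta)$, the ODE gives
\[
\dot y=\hat F+G_1w,\qquad\dot w=(A_2+E)w+r,
\]
where
\begin{align*}
G_i&:=\textstyle\int_0^1D_zg_i(y,\hat\eta+\tau w)\,d\tau,\quad E:=G_2-D\hat\eta\,G_1,\\
r&:=A_2\hat\eta+g_2(y,\hat\eta)-D\hat\eta\,\hat F.
\end{align*}
The polynomial matrices $G_1$ and $E$ vanish at $0$ and have $\deg_z\le\delta-1$. By Eq.~\eqref{eq:cm}, $r$ and $\hat F-F$ lie in $\m^{K+1}$. Since $K\ge2N$, we have $-L_{\hat F}W=\sigma_2+\|y\|^{2N}+v$ for a polynomial $v\in\m^{2N+1}$. Therefore
\begin{align*}
-L_fV={}&(2N+1)W^{2N}\big(\sigma_2+\|y\|^{2N}+v\big)\\
&-(2N+1)W^{2N}\nabla W^\top G_1w\\
&+w^\top(I-PE-E^\top P)w-2w^\top Pr.
\end{align*}
As $W\in\m^2$, there are polynomial matrices $M_i(y)$ vanishing at $0$ with
\[
v=\zeta_N^\top M_1\zeta_N,\quad W^N\nabla W=M_2\zeta_N,\quad r=M_3\zeta_K.
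\]
Let $b:=(W^N\zeta_N,\zeta_K,w)$. Collecting terms gives
\begin{equation}\label{eq:gram}
-L_fV-\tfrac12\|y\|^{2K}=\sigma+b^\top M(x)b,
\end{equation}
where $M$ is a symmetric polynomial matrix and
\begin{align*}
M(0)&=\operatorname{diag}(2NI,\tfrac12I,I)\succ0,\\
\sigma&=(2N+1)W^{2N}\sigma_2+\big(W^{2N}\|y\|^{2N}-\|y\|^{2K}\big).
\end{align*}
Expanding $W=\sigma_1+\|y\|^{2N}$ shows that $\sigma\in\Sigma_{4K}[y]$. Moreover $\deg b\le2K$, $\deg_zb\le1$ and $\deg_zM\le\delta-1$. Each of $v$, $W^N\nabla W^\top G_1$, $E$ and $r$ has degree at most $(\delta+2)K$, so we may take $\deg M\le(\delta+2)K$. Applying Lem.~\ref{lem:ball} (in the Appendix) to $b^\top Mb$ gives the required solution of Opt.~\eqref{opt:pq}.

Finally, let $\tilde V:=V+\|x\|^{2K+2}$. Since $z=w+\hat\eta(y)$, every monomial of degree $K$ in $x$ lies in the ideal generated by the entries of $b$. So every polynomial whose terms all have degree greater than $2K$ equals $b^\top M'b$ for some symmetric $M'$ with $M'(0)=0$. By Eq.~\eqref{eq:gram}, for such an $M'$,
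\[
-L_f\tilde V-\tfrac12\|x\|^{2K+2}=\sigma+\tfrac12\|y\|^{2K}+b^\top(M+M')b.
\]
Lem.~\ref{lem:ball} now shows that $\tilde V$ solves Opt.~\eqref{opt:full}.
\end{proof}

For later use, note that if $\sigma_2$ is merely a nonnegative polynomial, Eq.~\eqref{eq:gram} still shows that $V$ in Eq.~\eqref{eq:V} is a LF.

We next solve the reduced problem when $\kappa\le2$. Call $p\in\R[[y]]$ \emph{$N$-positive} if $[p]_{2N}\ge c\|y\|^{2N}$ near $0$ for some $c>0$. Such a series is also $N'$-positive for all $N'\ge N$.

\begin{lem}\label{lem:two}
Suppose $\kappa\le2$ and there is $W\in\m$ such that $W$ and $-L_FW$ are $N$-positive. Then Opt.~\eqref{opt:red} is feasible at order $N$.
\end{lem}
\begin{proof}
By scaling and truncation, it suffices to find $W\in\m$ such that both $p=W$ and $p=-L_FW$ satisfy
\begin{equation}\label{eq:jet}
p\equiv c\|y\|^{2N}+\textstyle\sum_ip_i^2\pmod{\m^{2N+1}}
\end{equation}
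for some $c>0$ and $p_i\in\R[[y]]$. Both this property and $N$-positivity are preserved by any invertible formal coordinate change $\Phi$. This is because $\|\Phi(y)\|^{2N}\equiv\|D\Phi(0)y\|^{2N}$ modulo $\m^{2N+1}$, and $\|D\Phi(0)y\|^{2N}-c'\|y\|^{2N}$ is SOS for small $c'>0$.

If $k\le2$, apply Thm.~\ref{thm:br} (in the Appendix) to $[p]_{2N}-c\|y\|^{2N}$ to obtain Eq.~\eqref{eq:jet}.

Otherwise $\Lambda$ is $\{0,\pm i\omega\}$ or a nonresonant $\{\pm i\omega_1,\pm i\omega_2\}$. By the Poincar\'e--Dulac normal form theorem~\cite{bibikov}, there are real formal coordinates in which $A_1$ is block diagonal and skew-symmetric and $F$ commutes with every $e^{tA_1}$. Then $F$ commutes with the closure of this group, which consists of all independent rotations of the oscillatory planes. Replace $W$ by its average over the closure, degree by degree. Now $W$ and $-L_FW$ are rotation invariant and still $N$-positive. Let $p$ be either of them.

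In the double Hopf case, $[p]_{2N}-c\|y\|^{2N}=\pi(\rho_1,\rho_2)$ for a polynomial $\pi$, where $\rho_1=y_1^2+y_2^2$ and $\rho_2=y_3^2+y_4^2$. Since $\pi(s^2,t^2)\ge0$ near $0$, Thm.~\ref{thm:br} writes it as a sum of squares of series in $(s,t)$. Split each series according to parity in $s$ and $t$, and average over the signs of $s$ and $t$. The cross terms cancel, leaving
\[
\pi(\rho_1,\rho_2)=\sum_i\sum_{\mu,\nu\in\{0,1\}}\rho_1^\mu\rho_2^\nu\,\pi_{i\mu\nu}(\rho_1,\rho_2)^2.
\]
As $\rho_1$ and $\rho_2$ are SOS, this gives Eq.~\eqref{eq:jet}. In the zero-Hopf case the invariant polynomial is $\pi(\rho_1,y_3)$. The same argument applies to $\pi(s^2,t)$, using parity in $s$ only.
\end{proof}

\begin{thm}[Existence of partially quadratic SOS LFs]\label{thm:pos}
Opts.~\eqref{opt:full}, \eqref{opt:pq} and~\eqref{opt:red} are all feasible if either
\begin{enumerate}
\item $\kappa\le2$ and ODE~\eqref{ode} has a LF that is analytic near $0$, or
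\item $\kappa=1$ and ODE~\eqref{ode} is locally asymptotically stable.
\end{enumerate}
\end{thm}
\begin{proof}
By Thm.~\ref{thm:red} it suffices to verify the hypothesis of Lem.~\ref{lem:two}.

Let $V$ be an analytic LF. By the \L{}ojasiewicz inequality~\cite{loj}, there are $c>0$ and $N$ such that $V$ and $-L_fV$ are at least $c\|x\|^{2N}$ near $0$. Let $W:=V(y,\eta)$. Modulo $\m^{2N+1}$, the series $W$ and $-L_FW$ agree with the restrictions of $V$ and $-L_fV$ to the graph of $[\eta]_{2N}$. So both are $N$-positive.

Now let $\kappa=1$ and let the ODE be locally asymptotically stable. Then so is its restriction to any center manifold. If $\Lambda=\{0\}$, take $W:=y^2$. If $\Lambda=\{\pm i\omega\}$, let $W$ be the squared norm in normal form coordinates, so that $L_FW$ is a power series in $W$. In both cases $L_FW\ne0$ by Prop.~\ref{prop:lyap} (in the Appendix).

In the first case $F=cy^j+\cdots$ with $c\neq0$, and stability on a $C^j$ center manifold forces $j$ to be odd and $c<0$. In the second case $L_FW=cW^j+\cdots$ with $c\ne0$. If $c>0$, then $[W]_{2j}$ would increase along all small nonzero solutions on a $C^{2j}$ center manifold, so again $c<0$. Thus $W$ and $-L_FW$ are $N$-positive for large $N$.
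\end{proof}

\section{Limits of Using SDPs to Certify Local Stability}
We now show that both parts of Thm.~\ref{thm:pos} are sharp. One construction gives all the counterexamples.

\paragraph{Prescribing the Derivative of Every LF}
Fix $\Lambda$. Let $S$ be a skew-symmetric matrix with spectrum $\Lambda$, with a $1\times1$ diagonal block for each zero and a $2\times2$ block for each pair $\pm i\omega$. Let $\T$ be the closure of $\{e^{tS}:t\in\R\}$. We write $\bar p(y):=\int_\T p(Ty)\,dT$ for the average of $p$ over this compact group.

Let $a=(a_1,\dots,a_\ell)$, with $\ell\in\{1,2\}$, be $\T$-invariant homogeneous polynomials on $\R^k$ of degree $D\ge1$. Assume that
\[
Z:=\{e\in\Sph:a(e)=0,\ a|_\Sph\text{ is a submersion at }e\}
\]
is nonempty. A \emph{section} at $e\in Z$ is an analytic map $\gamma$ from a neighborhood of $0\in\R^\ell$ to $\Sph$ with $\gamma(0)=e$ and $a(\gamma(s))=s$. Sections exist by the implicit function theorem.

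Let $\Pi(u)$ be a polynomial of degree at most $6$ on $\R^\ell$ that is even in each variable. Define
\begin{align}
h&:=\|a\|^2,\qquad X:=\|y\|^2\nabla h-2D\,h\,y,\nonumber\\
q&:=\|y\|^{10D+8}\,\Pi\big(a/\|y\|^{D+1}\big),\nonumber\\
\varphi_0&:=Sy+h^4X-qy.\label{eq:phi}
\end{align}
Here $q$ is a polynomial in $\m^{10D+2}$, and $h^4X$ is homogeneous of degree $10D+1$. The field $X$ is tangent to spheres, and on $\Sph$ it is the gradient of $h|_\Sph$. The field $\varphi_0$ commutes with $\T$.

The exponents are chosen so that $h^4X$ dominates $qy$ along a typical ray, while $qy$ dominates within an angle $O(\|y\|)$ of $Z$. The first fact constrains the leading form of any LF. The second then determines its derivative near $Z$.

\begin{lem}\label{lem:rigid}
Let $\varphi$ be a polynomial vector field with $\varphi-\varphi_0\in\m^{10D+10}$. Let $U$ be analytic and positive definite, with lowest degree $m$, and suppose $p:=-L_\varphi U\ge0$ near $0$. Then there is a nonempty relatively open set $Z'\subset Z$ with the following property. For every $e\in Z'$ there is $\lambda>0$ such that, for every section $\gamma$ at $e$ and every $u\in\R^\ell$,
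\begin{equation}\label{eq:rigid}
\lim_{t\downarrow0}\frac{\bar p(t\gamma(tu))}{t^{m+10D+8}}=\lambda\,\Pi(u).
\end{equation}
\end{lem}
\begin{proof}
The lowest form of $U$ is nonnegative and nonzero. Hence so is its average $U_m$, which is the lowest form of $\bar U$. Since $\varphi_0$ commutes with $\T$ and $\nabla\bar U^\top Sy=0$,
\begin{equation}\label{eq:pbar}
\bar p=q\,y^\top\nabla\bar U-h^4X^\top\nabla\bar U+O(\|y\|^{m+10D+9}).
\end{equation}
Thus $\bar p=-h^4X^\top\nabla U_m+O(\|y\|^{m+10D+1})$, where the first term has degree $m+10D$. As $\bar p\ge0$ and $h>0$ on a dense set, we get $X^\top\nabla U_m\le0$. So $U_m$ is nondecreasing along the flow of $-X$ on $\Sph$.

Near a point $e_0\in Z$ we have $\|X\|\ge c\sqrt h$ on $\Sph$, for some $c>0$, because $a$ is a submersion there. Along the flow of $-X$ this gives $\dot h=-\|X\|^2\le-c^2h$ and $\|X\|\le-\frac2c\frac{d}{dt}\sqrt h$. A trajectory starting at $e_1$ close to $e_0$ therefore has length at most $2\sqrt{h(e_1)}/c$, stays near $e_0$, and converges to a point of $Z$. Since $U_m$ is a nonzero form, we may choose $e_1$ with $U_m(e_1)>0$. Then $U_m$ is positive at the limit. Hence $Z':=\{e\in Z:U_m(e)>0\}$ is nonempty.

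Let $e\in Z'$ and $y=t\gamma(tu)$. Then $\|y\|=t$ and $a(y)=t^{D+1}u$, so
\[
q=t^{10D+8}\Pi(u),\quad y^\top\nabla\bar U=mU_m(e)t^m+o(t^m).
\]
Also $h^4=O(t^{8D+8})$ and $\nabla\bar U=O(t^{m-1})$, while $X=O(t^{2D+2})$ because $X(e)=0$. So $h^4X^\top\nabla\bar U=O(t^{m+10D+9})$. Eq.~\eqref{eq:pbar} now gives Eq.~\eqref{eq:rigid} with $\lambda=mU_m(e)$.
\end{proof}

Choosing a polynomial $\Pi$ that changes sign rules out analytic LFs. For $\Lambda=\{0,0\}$ the next result is known~\cite{bacciotti,ahmadi2018,liu}; see also~\cite{gasanov}.

\begin{thm}[Stability is not enough when $\kappa\ge2$]\label{thm:two}
If $\kappa\ge2$ then, for every Hurwitz matrix $A_2$, there is a locally asymptotically stable polynomial ODE with linearization $\operatorname{diag}(S,A_2)$ and no analytic LF.
\end{thm}
\begin{proof}
The matrix $S$ has at least two blocks. Let $\rho:=\|y\|^2$, and let $\rho_1$ be the squared norm of the component of $y$ in the first block. Take $\ell=1$, $D=2$, $a:=2\rho_1-\rho$ and $\Pi(u):=Q(u^2)$, where $Q(\chi):=(\chi-1)(\chi-2)$. Then $Z=\{\rho_1=1/2\}\cap\Sph$. Consider the ODE $\dot y=\varphi_0(y)$, $\dot z=A_2z$.

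An analytic LF would restrict on $z=0$ to an analytic LF of $\varphi_0$. Eq.~\eqref{eq:rigid} with $u^2=3/2$ would then contradict $\bar p\ge0$.

To prove stability let $\chi:=a^2/\rho^3$, so that $\rho\chi\le1$ and $q=\rho^{14}Q(\chi)$. From $X^\top\nabla a=8a(\rho^2-a^2)$ we obtain
\[
\dot\rho=-2\rho^{15}Q,\qquad\dot\chi=2\rho^{14}\chi\big(8\chi^4(1-\rho\chi)+Q\big).
\]
The function $W:=\rho(\chi+2)/(\chi+1)$ is smooth for $y\ne0$ and satisfies $\rho\le W\le2\rho$. With $\mu:=\chi/((\chi+1)(\chi+2))$,
\[
\dot W=-2\rho^{14}W\big[Q+\mu\big(8\chi^4(1-\rho\chi)+Q\big)\big].
\]
If $\chi\notin[1,2]$ then $Q>0$, so the bracket is positive. If $\chi\in[1,2]$ and $\rho\le1/4$, then $Q\ge-1/4$, $\mu\ge1/6$ and $8\chi^4(1-\rho\chi)\ge4$, so the bracket is at least $3/8$. Hence the ODE is locally asymptotically stable.
\end{proof}

\paragraph{Semidefinite Hierarchies}
For $\kappa\ge3$ we allow any semidefinite condition that implies nonnegativity on a ball.

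\begin{defn}\label{def:test}
A \emph{semidefinite test} is a set $C=\{\pi(\xi):M(\xi)\succeq0\}$ of functions that are nonnegative on a ball $B_R(0)$. Here $M$ is a symmetric matrix that is affine in $\xi\in\R^j$, and $\pi$ is an affine map into the semialgebraic functions on $B_R(0)$. A \emph{semidefinite hierarchy} is a countable family of tests, with arbitrary sizes and radii. It \emph{accepts} $p$ if one of its tests contains the restriction of $p$ to the corresponding ball.
\end{defn}

This includes the SOS hierarchy on balls, SOS after multiplication by powers of $\|x\|^2$ or by any countable list of nonzero SOS multipliers, linear and second order cone relaxations, and their piecewise versions on fixed semialgebraic partitions. It does not include tests that are built from $f$, or the nonconvex joint search for a LF and a multiplier of its derivative.

From now on $\ell=2$ and
\begin{equation}\label{eq:mot}
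\Pi(u):=1+u_1^2u_2^2(u_1^2+u_2^2-1).
\end{equation}
This variant of Motzkin's polynomial~\cite{berg} is at least $26/27$, by the inequality of arithmetic and geometric means. It is not SOS. Indeed, by its Newton polygon, the squared polynomials could involve only $1$, $u_1u_2$, $u_1^2u_2$ and $u_1u_2^2$, which would make the coefficient of $u_1^2u_2^2$ nonnegative.

Call a function $\psi$ \emph{regular} at $e\in\Sph$ if, for some positive integers $\mu$ and $\nu$, the function $(\tau,e')\mapsto\tau^\mu\psi(\tau^\nu e')$, defined for small $\tau>0$, extends analytically to a neighborhood of $(0,e)$ in $\R\times\Sph$. Linear combinations of regular functions are regular.

\begin{prop}\label{prop:nosos}
Let $\Pi$ be given by Eq.~\eqref{eq:mot}, let $\varphi$ be as in Lem.~\ref{lem:rigid}, and let $U$ be a positive definite polynomial. Let $\Ex\subset\Sph$ be a closed set with $\Ex\cap Z$ nowhere dense in $Z$. Then $p:=-L_\varphi U$ is not, near $0$, a finite sum of squares of functions that are regular on $\Sph\setminus\Ex$.
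\end{prop}
\begin{proof}
Suppose $p=\sum_i\psi_i^2$ is such a sum. Then $p\ge0$, so Lem.~\ref{lem:rigid} applies. Let $\T_0$ be a countable dense subset of $\T$. The manifold $Z$ is $\T$-invariant, so by Baire's theorem there is $e\in Z'$ with $Te\notin\Ex$ for all $T\in\T_0$. Take a section $\gamma$ at $e$ and expand
\[
p\big(tT\gamma(tu)\big)=\textstyle\sum_jt^jp_j(T,u).
\]
Each $p_j(T,\cdot)$ is a polynomial of degree at most $j$ that depends continuously on $T$. By Eq.~\eqref{eq:rigid} they do not all vanish. Let $j$ be the least index with $p_j\not\equiv0$ on $\T\times\R^2$.

Fix $T\in\T_0$ and put $t=\tau^\nu$ for a suitable $\nu$. By regularity at $Te$, each $\psi_i(tT\gamma(tu))$ is a Laurent series in $\tau$ with finitely many negative powers, whose coefficients are polynomials in $u$. The lowest nonzero coefficient of a sum of squares of such series is SOS. Hence $p_j(T,\cdot)\in\Sigma_j[u]$, whether or not it is zero. Since this cone is closed, the same holds for all $T\in\T$.

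It follows that $\int_\T p_j(T,\cdot)\,dT$ is SOS and nonzero. It is therefore the lowest coefficient of $\bar p(t\gamma(tu))$, which equals $\lambda\Pi$ by Eq.~\eqref{eq:rigid}. But $\Pi$ is not SOS.
\end{proof}

\begin{thm}[No fixed hierarchy is complete when $\kappa\ge3$]\label{thm:neg}
Suppose $\kappa\ge3$ and $A_2$ is Hurwitz. There are a nonempty open set $\Theta\subset\R^2$ and vector fields $f_\theta(x)$, $\theta\in\Theta$, polynomial in $(\theta,x)$ and with linearization $\operatorname{diag}(S,A_2)$, such that:
\begin{enumerate}
\item For every $\theta$, $\|y\|^2+z^\top Pz$ is a global LF.
\item For every $\theta$, no positive definite polynomial $V$ satisfies $-L_{f_\theta}V=s_2(R^2-\|x\|^2)+s_3$ with $R>0$ and $s_2,s_3\in\Sigma[x]$.
\item Given any semidefinite hierarchy, for almost every $\theta$ there is no positive definite polynomial $V$ for which it accepts $-L_{f_\theta}V$.
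\end{enumerate}
\end{thm}
\begin{proof}
We first find $\T$-invariant forms $\alpha=(\alpha_1,\alpha_2)$ of an even degree $D$ such that $\alpha|_\Sph$ is a submersion somewhere. If $S$ has at least three blocks, take the squared norms of the components in the first two. They give a submersion wherever the first three components are nonzero.

Otherwise $\Lambda=\{\pm i\omega_1,\pm i\omega_2\}$, with $j_1\omega_1=j_2\omega_2$ for positive integers $j_1,j_2$. Use complex coordinates in which $e^{tS}$ multiplies $v_l$ by $e^{i\omega_lt}$, and take
\[
\alpha_1:=|v_1|^{2j_1+2j_2},\qquad\alpha_2:=\operatorname{Re}\big(v_1^{2j_1}(v_2^*)^{2j_2}\big),
\]
where $*$ is complex conjugation. Wherever the product in $\alpha_2$ is not real, varying $\arg v_1$ changes only $\alpha_2$ and varying $|v_1|$ changes $\alpha_1$. So $\alpha|_\Sph$ is a submersion there.

Let $\Omega\subset\Sph$ be the open set on which $\alpha|_\Sph$ is a submersion, and let $\Theta:=\alpha(\Omega)$. For $\theta\in\Theta$ take $a:=\alpha-\theta\|y\|^D$ in Eq.~\eqref{eq:phi}, and set $f_\theta:=(\varphi_0(y),A_2z)$. The corresponding set $Z$ is $Z_\theta:=\Omega\cap\alpha^{-1}(\theta)$, a nonempty manifold of dimension $k-3$.

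The first statement follows from
\[
L_{\varphi_0}\|y\|^2=-2q\|y\|^2\le-\tfrac{52}{27}\|y\|^{10D+10}.
\]
For the other two, restrict to $z=0$. There $-L_{f_\theta}V$ becomes $p=-L_{\varphi_0}U$, where $U:=V(\cdot,0)$. An identity as in the second statement would make $p$ a sum of squares of analytic functions near $0$. This contradicts Prop.~\ref{prop:nosos} with $\Ex=\emptyset$.

For the third statement fix one test $C$, restricted to $z=0$. By Lems.~\ref{lem:lift} and~\ref{lem:puiseux} (in the Appendix), there is a closed semialgebraic set $\Ex\subset\Sph$, of dimension at most $k-2$, such that every member of $C$ is a sum of squares of functions regular on $\Sph\setminus\Ex$. This set depends only on $C$. Let
\[
\Theta_C:=\{\theta\in\Theta:\dim(\Ex\cap Z_\theta)=k-3\},
\]
where $\dim\emptyset=-1$. By the fiber dimension formula for semialgebraic maps~\cite{bcr}, $\Theta_C$ is semialgebraic of dimension at most one. For $\theta\notin\Theta_C$ the set $\Ex\cap Z_\theta$ is nowhere dense in $Z_\theta$, so $p\notin C$ by Prop.~\ref{prop:nosos}. The union of the sets $\Theta_C$ over countably many tests has measure zero.
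\end{proof}

The exceptional parameters in the third statement cannot be removed, since any single nonnegative polynomial forms a test. Thms.~\ref{thm:pos}, \ref{thm:two} and~\ref{thm:neg} together give the classification.

\begin{cor}[Classification of critical spectra]
Fix $\Lambda$ and $n\ge k$, and consider the polynomial ODEs~\eqref{ode} on $\R^n$ with critical spectrum $\Lambda$. Opt.~\eqref{opt:pq} is feasible for all the locally asymptotically stable ones if and only if $\kappa=1$. Moreover, the following are equivalent.
\begin{enumerate}
\item $\kappa\le2$.
\item Opt.~\eqref{opt:pq} is feasible for each of these ODEs that has a polynomial LF.
\item There is a semidefinite hierarchy that, for each of these ODEs that has a polynomial LF, accepts $-L_fV$ for some polynomial LF $V$.
\end{enumerate}
\end{cor}
\begin{proof}
The first claim follows from Thms.~\ref{thm:pos} and~\ref{thm:two}. Thm.~\ref{thm:pos} gives $1)\Rightarrow2)$. The SOS tests of all degrees on balls of rational radius give $2)\Rightarrow3)$. Thm.~\ref{thm:neg} gives $3)\Rightarrow1)$.
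\end{proof}

For a triple zero eigenvalue the obstruction extends beyond polynomial LFs. It covers, for instance, the rational functions with denominators $\|x\|^{2j}$ that suffice for homogeneous systems~\cite{ahmadi2019}.

\begin{cor}
Let $\Lambda=\{0,0,0\}$. Fix a semidefinite hierarchy and countably many finite dimensional spaces of semialgebraic functions on balls about $0$. For almost every $\theta$, these spaces contain no continuous positive definite $V$, of class $C^1$ away from $0$, for which $-L_{f_\theta}V$ is accepted.
\end{cor}
\begin{proof}
Here $\T$ is trivial and $Z_\theta$ is finite. Fix one test and one space. Enlarge $\Ex$ by applying Lem.~\ref{lem:puiseux} to a basis of the space, restricted to $z=0$. For almost every $\theta$ we then have $\Ex\cap Z_\theta=\emptyset$. Suppose the test accepts $-L_{f_\theta}V$, and let $e\in Z_\theta$. For $e'$ near $e$,
\[
V(te',0)=t^m\big(U_m(e')+t^{1/\nu}\tilde U(t^{1/\nu},e')\big),
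\]
where $U_m\not\equiv0$ and $\tilde U$ are analytic and $m$ is rational. Positivity and continuity of $V$ give $U_m\ge0$ and $m>0$.

This expansion can be differentiated term by term. With $\T$ trivial, the proof of Lem.~\ref{lem:rigid} uses only the leading terms of the function and its gradient near one point of $Z$. It therefore gives $U_m(e)>0$ and Eq.~\eqref{eq:rigid}. As in Prop.~\ref{prop:nosos}, regularity at $e$ makes the limit SOS, which is a contradiction.
\end{proof}

\section{Examples}
\begin{ex}[Three states and integer coefficients]\label{ex:one}
Take $S=0$, $D=1$ and $a=(y_1,y_2)$ on $\R^3$. With $h=y_1^2+y_2^2$, Eq.~\eqref{eq:phi} gives
\begin{align*}
\dot y&=2h^4\,(y_1y_3^2,\ y_2y_3^2,\ -hy_3)^\top-q\,y,\\
q&=\|y\|^{18}+\|y\|^6y_1^2y_2^2\,(h-\|y\|^4).
\end{align*}
This ODE is globally asymptotically stable, since $\frac{d}{dt}\|y\|^2\le-\frac{52}{27}\|y\|^{20}$. By Prop.~\ref{prop:nosos}, there is no positive definite polynomial $V$ for which $-\dot V$ is SOS, or even a sum of squares of analytic functions near $0$. This remains true if terms of degree at least $20$ are added to the vector field. By Thm.~\ref{thm:pos}, three is the least state dimension in which a polynomial LF can exist while Opt.~\eqref{opt:full} is infeasible.
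\end{ex}

\begin{ex}[A quadratic ODE with three critical modes]
The high degree of the vector field $\varphi_0$ in Ex.~\ref{ex:one} can be exchanged for stable modes. For each multi-index $\beta\ne0$ in three variables, let $i(\beta)$ be the position of its first nonzero entry, and let $\beta^-$ be obtained by lowering that entry by one. For $|\beta|=1$ put $z_\beta=\eta_\beta:=y^\beta$. For $2\le|\beta|\le18$ define series $\eta_\beta$ recursively by
\[
\eta_\beta+L_{\varphi_0}\eta_\beta=y_{i(\beta)}\eta_{\beta^-}.
\]
Since $L_{\varphi_0}$ raises degrees, the solution is unique and $\eta_\beta-y^\beta\in\m^{|\beta|+1}$. The products $y_i\eta_\beta$ therefore span $\m^2/\m^{20}$. Choose $c_{i\beta}\in\Q^3$ with $\varphi_0\equiv\sum c_{i\beta}y_i\eta_\beta$ modulo $\m^{20}$, and consider the quadratic ODE
\begin{align*}
\dot y&=\textstyle\sum_{i,\beta}c_{i\beta}\,y_iz_\beta,\\
\dot z_\beta&=-z_\beta+y_{i(\beta)}z_{\beta^-},\qquad2\le|\beta|\le18.
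\end{align*}
The series $\eta_\beta$ solve Eq.~\eqref{eq:cm} modulo $\m^{20}$, so $F-\varphi_0\in\m^{20}$.

The congruence in Opt.~\eqref{opt:red} holds with $N=10$, $\sigma_1=\|y\|^2$ and the nonnegative polynomial $\sigma_2=2q\|y\|^2-\|y\|^{20}$. So Eq.~\eqref{eq:V} gives a partially quadratic polynomial LF.

Suppose Opt.~\eqref{opt:full} were feasible. By Thm.~\ref{thm:red}, Opt.~\eqref{opt:red} would be feasible at some order $N$. It would then also be feasible for the polynomial ODE $\dot y=[F]_j$ on $\R^3$, where $j=\max\{2N,19\}$. A second use of Thm.~\ref{thm:red} would solve Opt.~\eqref{opt:full} for that ODE, contradicting Ex.~\ref{ex:one}.
\end{ex}

\section{Conclusion}
For polynomial ODEs, a local SOS certificate can always be replaced by a partially quadratic one on a possibly smaller ball, and its existence depends only on the reduced vector field. Local asymptotic stability guarantees such a certificate exactly for the spectra with $\kappa=1$, and a polynomial LF guarantees it exactly for those with $\kappa\le2$. For every other critical spectrum, no hierarchy of semidefinite tests fixed in advance always finds a polynomial LF when one exists. Our counterexamples have a diagonalizable critical block, so a finer classification by Jordan form remains open. We have also not bounded the order $N$ or the radius $R$ in terms of $f$.

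\appendix
\begin{lem}\label{lem:ball}
Let $b(x)$ be a polynomial vector and $M(x)$ a symmetric polynomial matrix with $M(0)\succ0$ and $\deg_zM\le j$, where $j\ge1$. For all small $R>0$ there are $s,s'\in\Sigma[x]$ with
\[
b^\top Mb=s+s'(R^2-\|x\|^2).
\]
Both have degree at most $2\deg b+\deg M+1$, and degree in $z$ at most $2\deg_zb+j+1$.
\end{lem}
\begin{proof}
Write $M=M(0)+\sum_{\alpha\ne0}x^\alpha(M_\alpha^+-M_\alpha^-)$ with $M_\alpha^\pm\succeq0$, summing over the monomials of $M$. With $\xi:=x/R$,
\begin{align*}
M={}&\Big[M(0)-\sum_\alpha R^{|\alpha|}(M_\alpha^++M_\alpha^-)\Big]\\
&+\sum_\alpha R^{|\alpha|}\big[(1+\xi^\alpha)M_\alpha^++(1-\xi^\alpha)M_\alpha^-\big].
\end{align*}
The first bracket is positive definite for small $R$, so it remains to represent $1\pm\xi^\alpha$. Split $\alpha=\beta+\beta'$, where each part has degree at most $\lceil|\alpha|/2\rceil$ and degree in $z$ at most $\lceil j/2\rceil$. Then
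\[
2(1\pm\xi^\alpha)=(\xi^\beta\pm\xi^{\beta'})^2+(1-\xi^{2\beta})+(1-\xi^{2\beta'}).
\]
Write $\xi^\beta=\xi_{i_1}\cdots\xi_{i_m}$ with the $y$ variables first, and likewise for $\beta'$. We have
\[
1-\xi^{2\beta}=\sum_{l=1}^m\xi_{i_1}^2\cdots\xi_{i_{l-1}}^2\Big(1-\|\xi\|^2+\sum_{i\ne i_l}\xi_i^2\Big).
\]
All these terms have degree at most $|\alpha|+1$ and degree in $z$ at most $j+1$.
\end{proof}

\begin{thm}[Bochnak and Risler~\cite{br}]\label{thm:br}
A real analytic function of at most two variables that is nonnegative near $0$ is, near $0$, a finite sum of squares of real analytic functions.
\end{thm}

The following result is classical~\cite{lyapunov,bibikov}. We include a short proof.

\begin{prop}[Lyapunov]\label{prop:lyap}
Suppose $\kappa=1$ and $L_FW=0$ for some $W\in\m^2$ with positive definite quadratic part. Then ODE~\eqref{ode} is not locally asymptotically stable.
\end{prop}
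\begin{proof}
If $k=1$ then $F=0$, so $A_2\eta+g_2(y,\eta)=0$. By the analytic implicit function theorem $\eta$ converges, and its graph consists of equilibria.

If $k=2$, take $A_1$ to generate rotation at speed $\omega>0$. Put $y=\rho(\cos\vartheta,\sin\vartheta)$ and $z=\rho\xi$, and use $\vartheta$ as time. The return map $(\Phi_1,\Phi_2)(\rho,\xi)$ is analytic near $0$, with $\Phi_1=\rho+O(\rho^2)$ and $\Phi_2(0,\xi)=e^{2\pi A_2/\omega}\xi$. Hence $\Phi_2=\xi$ has a unique formal solution $\xi(\rho)$ vanishing at $0$, and this solution converges.

By Eq.~\eqref{eq:cm} the formal curve $\xi=\eta(\rho,0)/\rho$ is invariant under the return map. On it $W(\Phi_1,0)=W(\rho,0)$, which forces $\Phi_1=\rho$. So the curve is fixed pointwise, and therefore converges. Its points give periodic orbits arbitrarily close to $0$.
\end{proof}

The next lemma is a form of the factorization used in~\cite{scheiderer,fawzi}.

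\begin{lem}\label{lem:lift}
For every semidefinite test $C$ there is a finite dimensional space of semialgebraic functions on $B_R(0)$ such that each member of $C$ is a finite sum of squares of functions from this space.
\end{lem}
\begin{proof}
Assume $C\neq\emptyset$. Restrict $\xi$ to the affine hull of $\{M(\xi)\succeq0\}$, and take $\xi_0$ in the relative interior of this set. Then $\ker M(\xi_0)\subset\ker M(\xi)$ for all $\xi$. After removing this common kernel we may assume $M(\xi_0)\succ0$.

For each $x$, the affine function $\xi\mapsto\pi(\xi)(x)$ is nonnegative whenever $M(\xi)\succeq0$. By SDP duality there are $Y(x)\succeq0$ and $c(x)\ge0$ with
\[
\pi(\xi)(x)=\operatorname{tr}\big(Y(x)M(\xi)\big)+c(x)\quad\text{for all }\xi.
\]
These conditions on $(x,Y,c)$ are semialgebraic, so $Y$ and $c$ can be chosen semialgebraic in $x$. If $M(\xi)\succeq0$, the trace is the sum of the squares of the entries of $M(\xi)^{1/2}Y(x)^{1/2}$. So we may take the span of $\sqrt c$ and the entries of $Y^{1/2}$.
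\end{proof}

The last lemma is a standard form of Puiseux's theorem with parameters. The facts about semialgebraic sets that it uses can be found in~\cite{bcr}.

\begin{lem}\label{lem:puiseux}
A semialgebraic function $\psi$ on $B_R(0)\subset\R^k$, $k\ge2$, is regular outside a closed semialgebraic set $\Ex\subset\Sph$ of dimension at most $k-2$.
\end{lem}
\begin{proof}
Use stereographic coordinates $e(s)$, $s\in\R^{k-1}$, and put the pole in $\Ex$. The function $\Psi(t,s):=\psi(te(s))$, $0<t<R$, is continuous outside a semialgebraic set of dimension at most $k-1$. The closure of that set meets $\{t=0\}$ in a part of its frontier, of dimension at most $k-2$. Put this part in $\Ex$.

Next, $\Gamma(t,s,\Psi)=0$ for some nonzero squarefree polynomial $\Gamma$. The product of its leading coefficient and its discriminant, in the last variable, has the form $t^j\Delta(t,s)$ with $\Delta(0,\cdot)\not\equiv0$. Put the zeros of $\Delta(0,\cdot)$ in $\Ex$, and take the closure.

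Near any remaining $s_0$, the complex roots of $\Gamma$ form a finite unbranched covering of a punctured disc in $t$ times a polydisc in $s$. They become single valued and holomorphic after a substitution $t=\tau^\nu$. They are $O(|t|^{-j})$, so after multiplication by a power of $\tau$ they extend holomorphically across $\tau=0$. By continuity, $\Psi$ coincides with one of these roots for small $\tau>0$ and real $s$ near $s_0$.
\end{proof}

\end{document}
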